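# Exact mixing thresholds for the k-nearest neighbours regression estimator with spatial data

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions en un point fixé l'estimateur à double noyau d'Ahmed, Attouch, Dabo-Niang et Diop. Les covariables et le bruit forment deux champs indépendants, polynomialement mélangeants, par exemple de même ordre. Sous des hypothèses de densité et de moments, nous calculons l'exposant exact de ses probabilités de déviation dans le pire des cas. Nous en déduisons les ordres de mélange critiques pour la convergence presque complète.

**Mots-clés.** Régression spatiale, k plus proches voisins, convergence presque complète, seuil de mélange.

**Abstract.** Ahmed, Attouch, Dabo-Niang and Diop gave a sufficient polynomial mixing rate for the almost complete convergence of a spatial k-NN regression estimator with two kernels. We find the critical mixing rates, both for consistency and for their rate of convergence. They are strictly smaller than the known sufficient one, and below them the conclusions fail for a bounded stationary field. More generally, we compute the exact worst-case exponent of the deviation probability, at every polynomial accuracy down to the stochastic error. One of the four terms in this exponent is caused by the random bandwidth and disappears for the kernel estimator of Dabo-Niang *et al.* The results are pointwise. They assume locally bounded covariate and pair densities, with the former bounded away from zero, and a noise field that is independent of the covariates and has all moments. The mixing coefficients may grow linearly in the size of the smaller set. The two fields have the same mixing order, or orders related by an explicit inequality.

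**Keywords.** Spatial regression, k-NN estimator, almost complete convergence, mixing threshold, random bandwidth.

## Presentation of the model and assumptions

Consider a field $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\in\mathbb Z^N$, with $Y_i=r(X_i)+\varepsilon_i$. It is observed on $\mathcal I_{\mathbf n}=\prod_{l\le N}\{1,\dots,n_l\}$, which has $n=n_1\cdots n_N$ sites. We only consider $\mathbf n$ with $\max n_l\le C_0\min n_l$, where $C_0>1$ is fixed. The letters $c,C$ denote positive constants.

Fix $x\in\mathbb R^d$ and let $s\in\mathcal I_{\mathbf n}$ be any site. As $i$ ranges over $\mathcal I_{\mathbf n}\setminus\{s\}$, let $H$ be the $k$-th smallest of the distances $\|X_i-x\|$. Let $h$ be the $\ell$-th smallest of the distances $\|(i-s)/\mathbf n\|$, where the division is coordinatewise. The estimator of Ahmed, Attouch, Dabo-Niang and Diop [1], who write $k^1_{\mathbf n}$ for $\ell$, is

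$$r_{\rm kNN}(x)=\frac1M\sum_{i\ne s}w_iY_i,\qquad w_i=K_1\Big(h^{-1}\Big\|\frac{s-i}{\mathbf n}\Big\|\Big)K_2\Big(\frac{x-X_i}{H}\Big),\qquad M=\sum_{i\ne s}w_i .$$

When $M=0$ it is the sample mean $\overline Y$. Replacing $H$ by a deterministic bandwidth gives the estimator $r_{\rm NW}$ of Dabo-Niang *et al.* (2016).

We say that a field *mixes at order $\theta$* if the strong mixing coefficient between its restrictions to any two finite sets satisfies

$$\alpha(S,S')\le C\min(|S|,|S'|)\operatorname{dist}(S,S')^{-\theta}.\tag{1}$$

Our assumptions are the following.

**(H1)** Near $x$, each $X_i$ has a density between $c$ and $C$. Near $(x,x)$, each pair $(X_i,X_{i'})$, $i\ne i'$, has a density at most $C$. The constants and neighbourhoods do not depend on the sites.

**(H2)** The field $(\varepsilon_i)$ is centred and independent of the field $(X_i)$. Each moment of $\varepsilon_i$ is bounded uniformly in $i$.

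**(H3)** $k\asymp n^\gamma$ and $\ell\asymp n^{\tilde\gamma}$, with $\gamma,\tilde\gamma\in(0,1)$ and $\mu:=\gamma+\tilde\gamma-1>0$.

**(H4)** $c\,\mathbb I_{[0,1]}\le K_1\le C\,\mathbb I_{[0,1]}$ and $c\,\mathbb I_D\le K_2\le C\,\mathbb I_{\{\|\cdot\|\le C\}}$. Here $D=\{u\vartheta:0<u\le c,\ \vartheta\in\Omega\}$, for a subset $\Omega$ of the unit sphere with positive measure.

**(H5)** $(X_i)$ mixes at order $Na$ and $(\varepsilon_i)$ mixes at order $Nb$, where $a>1$ and $b\ge 2a/(a+1)$.

Stationarity is not required. If $(Z_i)$ mixes at order $\theta>N$, then (H5) holds with $a=b=\theta/N$. The radially nonincreasing kernels $K_2$ of [1] satisfy (H4) as soon as $\int K_2>0$, by integration in polar coordinates. The independence in (H2) is the assumption on the noise in [1], in the precise form given in the longer paper [2].

We write $\xi_{\mathbf n}=\mathcal O(u_{\mathbf n})$ almost completely (a.co.) if $\sum_{\mathbf n}\mathbb P(|\xi_{\mathbf n}|>Cu_{\mathbf n})<\infty$ for some $C$. We write $\xi_{\mathbf n}\to0$ a.co. if $\sum_{\mathbf n}\mathbb P(|\xi_{\mathbf n}|>c)<\infty$ for every $c>0$. The main theorem of [1] states that

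$$r_{\rm kNN}(x)-r(x)=\mathcal O\left(\Big(\frac kn\Big)^{1/d}+\Big(\frac{n\log n}{k\ell}\Big)^{1/2}\right)\quad a.co.\tag{2}$$

It assumes a stationary field, bounded $Y$, Lipschitz density and regression function, $\gamma<\tilde\gamma$, and

$$\theta>N(2+2/\mu).\tag{3}$$

Ahmed *et al.* (2018) state a version uniform in $x$, for $\mu>1/2$ and larger $\theta$. For estimators without a spatial kernel, Li and Tran (2009) prove asymptotic normality, and Bouka (2026) obtains second-moment bounds with separate dependence exponents for covariates and noise. Gao *et al.* (2026) study nearest neighbour radii of mixing sequences. For plain sums of polynomially mixing sequences, deviations are governed by the Fuk–Nagaev inequality of Rio (2000), and Dedecker *et al.* (2018) showed that bounds of this type are sharp. To our knowledge, no necessary mixing condition for (2) has been given.

## Asymptotic results

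The negative results use very regular fields. A *reference model* is a strictly stationary field satisfying (H1), (H2) and (H5), in which $X_i$ is uniform on the unit ball, $\varepsilon_i=\pm1$, $r=\|\cdot\|$, $x=0$, and $(Z_i)$ mixes at order $N\min(a,b)$.

For $0\le\rho\le\mu/2$, put

$$\theta^*(\rho)=N\max\left\{\frac{2-\gamma}{\tilde\gamma},\ \frac{2-\gamma}{\max(\gamma,\,2\mu-4\rho)},\ \frac{1+\rho}{\tilde\gamma-\rho},\ \frac{\min(2\gamma+2\rho,\ 2-\gamma+\rho)}{2(\mu-\rho)}\right\}.\tag{4}$$

**Theorem 1.** *Assume (H1)–(H5) with $a=b=\theta/N$, and let $r$ be continuous at $x$. If $\theta>\theta^*(0)$, then $r_{\rm kNN}(x)\to r(x)$ a.co. If $N<\theta<\theta^*(0)$, this fails in some reference model.*

**Theorem 2.** *Assume (H1)–(H5) with $a=b=\theta/N$, and let $r$ be Lipschitz near $x$. Put $\rho_*=\min\{\mu/2,(1-\gamma)/d\}$.*

*(i) The rate (2) holds if $\theta>\theta^*(\rho_*)$. It fails in some reference model if $N<\theta<\theta^*(\rho_*)$.*

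*(ii) Let $0<\rho<\rho_*$. Then $r_{\rm kNN}(x)-r(x)=\mathcal O(n^{-\rho})$ a.co. if $\theta>\theta^*(\rho)$. This fails in some reference model if $N<\theta<\theta^*(\rho)$.*

Since $\gamma,\tilde\gamma>\mu$, we always have $\theta^*(\rho)<N(1+2/\mu)$. So (3) is improved for all values of the parameters.

For example, take $\gamma=1/2$, $\tilde\gamma=3/4$ and $d\le4$. Condition (3) reads $\theta>10N$. The true thresholds are $3N$ for consistency and $5N$ for (2). Between them, the supremum of the guaranteed rate exponents is $(\theta-2N)/(4\theta+4N)$.

Both theorems follow from a sharper statement. Put

$$g=1-\gamma,\qquad v=\mu-\rho,\qquad \lambda=\max\Big\{\gamma,\frac{\gamma+2\tilde\gamma-4\rho}{a+1}\Big\},$$

and let $\kappa(\rho)$ be the smallest of the following four numbers, all of which are positive.

| Exponent | Cause of the error |
|---|---|
| $\kappa_1=a\tilde\gamma-g$ | No site near $s$ has a covariate near $x$. |
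| $\kappa_2=a\lambda-g$ | A cluster far from $s$ supplies the $k$ neighbours, and $H$ collapses. |
| $\kappa_3=b(\tilde\gamma-\rho)-\rho$ | The noise is constant on a large set of sites near $s$. |
| $\kappa_4=bv+\max(av,2g)-g-\rho$ | A covariate cluster and a noise cluster coincide. |

Let $\omega(u)=\sup_{\|y-x\|\le u}|r(y)-r(x)|$.

**Theorem 3.** *(i) Assume (H1)–(H5). For $0<\rho\le\mu/2$ and $\tau<\kappa(\rho)$ there is $C$ such that, for large $n$ and every $s$,*

$$\mathbb P\Big(|r_{\rm kNN}(x)-r(x)|>\omega\big(C(k/n)^{1/d}\big)+Cn^{-\rho}\sqrt{\log n}\Big)\le Cn^{-\tau}.$$

*(ii) Assume (H3) and (H4), and let $a,b$ be as in (H5). For $0\le\rho\le\mu/2$ and $\tau>\kappa(\rho)$ there are a reference model, $c>0$ and $\nu_j\to\infty$ such that, for every $s$,*

$$\mathbb P\big(r_{\rm kNN}(x)-r(x)\ge cn^{-\rho}\big)\ge n^{-\tau}\qquad\text{whenever }\nu_j\le n\le2\nu_j .$$

These results concern this estimator, not all estimators. The boundary case $\theta=\theta^*(\rho)$ is left open.

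**Remark 1.** For $r_{\rm NW}$ with bandwidth of order $(k/n)^{1/d}$, Theorem 3 holds with $\min(\kappa_1,\kappa_3,\kappa_4)$ in place of $\kappa$. In the example above, its consistency threshold is $2N$ instead of $3N$.

**Remark 2.** The paper [1] also allows the factor $(|S|+|S'|+1)^{\beta}$ in (1), provided $\theta>N(1+2(1+\beta)/\mu)$. In that setting we obtain (2) under the weaker condition

$$\theta>N\max\Big\{\frac{2-\gamma+\beta}{\min(\gamma,\tilde\gamma)},\ 1+\frac{2(\gamma+\beta)}{\mu}\Big\}.$$

We do not claim that this condition is sharp.

**Remark 3.** It is not enough that each $\varepsilon_i$ separately be independent of the covariate field. Under that weaker assumption, (2) can fail in the example above for $10N<\theta<13N$.

The usual treatment of $H$, due to Collomb (1980) and used by Burba *et al.* (2009), places it between two deterministic bandwidths. This bracket can fail more often than the estimator does, so we follow $H$ through all dyadic scales. We also sort the weighted sites by how crowded they are, and use a different block size for each group. The approximation of block sums by martingales is classical, and Lemma 2 below is a weighted spatial inequality of Rio's type.

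## Proofs

### Notation and tools

Put $p=k/n\asymp n^{-g}$, $m=p\ell\asymp n^\mu$ and $L=(\log n)^2$. We write $u\preceq u'$ if, for some $C$ and every $A$, we have $u\le(\log n)^Cu'+O(n^{-A})$. Let $|B|$ be the Lebesgue measure of $B\subset\mathbb R^d$, and put

$$\mathcal N(S,B)=\#\{i\in S:X_i\in B\},\qquad w(S)=\sum_{i\in S}w_i .$$

The spatial window is $\mathcal V=\{i\in\mathcal I_{\mathbf n}\setminus\{s\}:\|(i-s)/\mathbf n\|\le h\}$. Since the $n_l$ are comparable, $|\mathcal V|\asymp nh^N\asymp\ell$. The window lies within distance $C\ell^{1/N}$ of $s$. It contains two cubes $Q_1,Q_2$ whose sides and mutual distance are of order $\ell^{1/N}$.

We use the covariance inequalities of Ibragimov and Davydov (see Doukhan (1994)), where $\varsigma>2$:

$$\mathbb E|\mathbb E(\xi|\mathcal F)-\mathbb E\xi|\le4\|\xi\|_\infty\,\alpha(\sigma(\xi),\mathcal F),\tag{5}$$

$$|\mathrm{Cov}(\xi,\xi')|\le C\|\xi\|_\varsigma\|\xi'\|_\varsigma\,\alpha(\sigma(\xi),\sigma(\xi'))^{1-2/\varsigma}.\tag{6}$$

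We also use the inequality of Freedman (1975). For a martingale started at $0$ with increments bounded by $K$, the probability that its final value exceeds $y$ in modulus while its predictable variation is at most $\sigma^2$ is at most $2\exp(-y^2/(2\sigma^2+2Ky))$.

If $(\xi_j)$ is a finite adapted sequence in $[0,T]$ and $\Sigma=\sum_j\mathbb E(\xi_j|\mathcal F_{j-1})$, then

$$\mathbb P\Big(\sum\xi_j>2\Sigma+Ty\Big)\le e^{-y},\qquad \mathbb P\Big(\sum\xi_j<\tfrac12\Sigma-Ty\Big)\le e^{-y}.\tag{7}$$

Indeed, $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$, so the corresponding exponentials are supermartingales.

A *$t$-tile* is a cube $tz+[0,t)^N$ with $z\in\mathbb Z^N$, and its *colour* is $z$ modulo 2. Tiles of one colour are more than $t$ apart. When working in one colour, we enumerate its tiles and let $\mathcal F_j$ be generated by the relevant field on the sites of $\mathcal I_{\mathbf n}$ in the first $j$ tiles.

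### Two lemmas

**Lemma 1.** *Assume (H1) and (H5). There are constants $c_1,C_1$ such that the following holds for every Borel set $B$ in the neighbourhood of (H1) with $0<|B|\le1$.*

*(i) If $Q\subset\mathcal I_{\mathbf n}$ is a cube with $|Q||B|\ge L^2$, then*

$$\mathbb P\big(\mathcal N(Q,B)<c_1|Q||B|\big)\preceq|Q|^{-a}/|B|.$$

*(ii) If $S\subset\mathcal I_{\mathbf n}$, $z\ge\max(C_1|S||B|,L^2)$ and $W\ge1$, then $\mathcal N=\mathcal N(S,B)$ satisfies*

$$\mathbb E\big[\mathcal N\,\mathbb I_{\{\mathcal N\ge z\}}\big]\preceq|S|z^{-a},\qquad \mathbb P(\mathcal N\ge z)\preceq\frac{|S|W^{-a}}z+\frac{|S|W|B|^2}{z^2}.$$

*Proof.* (i) Let $t=\lfloor(|Q|/L)^{1/N}\rfloor$ and $G=\lceil1/|B|\rceil$. The cube $Q$ contains $J\asymp L$ tiles of side $t$ and of one colour. In each of them, choose $\lfloor t^N/G\rfloor\asymp|Q||B|/L$ disjoint groups of $G$ sites. Call a group occupied if one of its covariates lies in $B$.

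By (H1), the count in a group has mean at least $c$ and second moment at most $C$. So a group is occupied with probability at least some $c'>0$.

Let $\xi_j$ be the fraction of occupied groups in tile $j$. Applying (5) to each group gives $\mathbb E|\Sigma-\mathbb E\Sigma|\le CJGt^{-Na}$. Hence $\Sigma\ge c'J/2$ outside an event of probability $CGt^{-Na}$. By (7), $\sum\xi_j\ge c'J/8$ outside a further event of probability $e^{-c'J/8}$. Finally, $\mathcal N(Q,B)\ge\lfloor t^N/G\rfloor\sum\xi_j$.

(ii) Let $T=z/(2^{N+2}L)$. For any $t$, let $\mathcal N_j$ be the part of $\mathcal N$ coming from the $j$-th $t$-tile. Apply (7) with $y=L$ to $\min(\mathcal N_j,T)$ in each colour. Outside an event of probability $2^Ne^{-L}$, and for $C_1$ large,

$$\sum_j\min(\mathcal N_j,T)\le2\,\mathbb E\mathcal N+R+2^NTL\le z/2+R.$$

Here $R=2\sum|\mathbb E(\mathcal N_j|\mathcal F_{j-1})-\mathbb E\mathcal N_j|$, summed over all colours. Applying (5) to each site gives $\mathbb ER\le C|S|t^{-Na}$.

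If $t=\lfloor T^{1/N}\rfloor$, no term is truncated. Then $\mathcal N\ge z$ implies $\mathcal N\le2R$, which gives the first bound.

If $t=\lceil W^{1/N}\rceil$, then $\mathcal N\ge z$ implies that $R\ge z/2$ or that some $\mathcal N_j>T$. By (H1),

$$\sum_j\mathbb E\,\mathcal N_j(\mathcal N_j-1)\le C|S|t^N|B|^2.\tag{8}$$

Markov's inequality gives the second bound. ∎

For $\eta>0$, let $\bar\varepsilon_i$ be $\varepsilon_i\mathbb I_{\{|\varepsilon_i|\le n^\eta\}}$ minus its mean.

**Lemma 2.** *Assume (H2) and (H5), and let the $w_i\in[0,C]$ be deterministic. If $S\subset\mathcal I_{\mathbf n}$ has at most $T$ points in each $t$-tile, then for $z>0$,*

$$\mathbb P\Big(\Big|\sum_{i\in S}w_i\bar\varepsilon_i\Big|>z\Big)\le C\exp\Big(-\frac{cz^2}{w(S)+n^\eta Tz}\Big)+\frac{Cn^\eta w(S)\,t^{-Nb}}z.$$

*Proof.* Work in one colour, and let $\xi_j$ be the sum over tile $j$. Then $|\xi_j|\le Cn^\eta T$. Since $b>1$, inequality (6) with $\varsigma$ large makes the covariances summable. Hence $\sum\mathbb E\xi_j^2\le Cw(S)$.

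Applying (5) to single sites and to pairs of sites gives

$$\sum_j\mathbb E|\mathbb E(\xi_j|\mathcal F_{j-1})|\le Cn^\eta w(S)t^{-Nb},\qquad \sum_j\mathbb E|\mathbb E(\xi_j^2|\mathcal F_{j-1})-\mathbb E\xi_j^2|\le Cn^{2\eta}Tw(S)t^{-Nb}.$$

So, outside an event of probability $Cn^\eta w(S)t^{-Nb}/z$,

$$\sum_j|\mathbb E(\xi_j|\mathcal F_{j-1})|\le2^{-N-1}z,\qquad \sum_j\mathbb E(\xi_j^2|\mathcal F_{j-1})\le Cw(S)+n^\eta Tz .$$

Apply Freedman's inequality with $y=2^{-N-1}z$ to the differences $\xi_j-\mathbb E(\xi_j|\mathcal F_{j-1})$, and sum over the $2^N$ colours. ∎

### Proof of Theorem 3(i)

**Step 1: the bandwidth.** Let $H^+=(C_2p)^{1/d}$ with $C_2$ large. Lemma 1(i), applied to a cube of volume $\asymp n$ that avoids $s$, gives

$$\mathbb P(H>H^+)\preceq n^{-a}/p\preceq n^{-\kappa_1}.$$

Put $\delta_j=2^{-j}$ and $\delta_*=n^{2\rho-\mu}$. Let $j_*\ge0$ be the last index with $\delta_j\ge\delta_*$. Let $B_j$ be the closed ball with centre $x$ and radius $H_j=(c_2\delta_jp)^{1/d}$, where $c_2$ is so small that $C_1n|B_0|\le k$.

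If $H\le H_j$, then $\mathcal N(\mathcal I_{\mathbf n},B_j)\ge k$. Use both bounds of Lemma 1(ii), with $z=k$ and $W=(n/(p\delta_j^2))^{1/(a+1)}$. For $0\le j\le j_*$ we get

$$\mathbb P(H\le H_j)\preceq p^{-1}\max(k,W)^{-a}\preceq(\delta_j/\delta_*)^{2a/(a+1)}\,n^{-\kappa_2}.\tag{9}$$

The last step uses $n/(p\delta_*^2)\asymp n^{\gamma+2\tilde\gamma-4\rho}$.

Define $\mathcal A_0=\{H_0<H\le H^+\}$ and $\mathcal A_j=\{H_j<H\le H_{j-1}\}$ for $1\le j\le j_*$. The probability that none of these events occurs is $\preceq n^{-\kappa_1}+n^{-\kappa_2}$.

**Step 2: the denominator.** On $\mathcal A_j$, (H4) gives $M\ge c\,\mathcal N(\mathcal V,x-H_jD)$. For $e=1,2$, let

$$\mathcal D_{j,e}=\{\mathcal N(Q_e,x-H_jD)<c_1|Q_e||H_jD|\}.$$

We have $|Q_e||H_jD|\asymp\delta_jm\ge cn^{2\rho}$. So Lemma 1(i) gives $\mathbb P(\mathcal D_{j,e})\preceq\ell^{-a}/(\delta_jp)$. For $j=0$ this bound is of order $n^{-\kappa_1}$.

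For $j\ge1$ we must remove the factor $1/\delta_j$. Every site $i$ is at distance at least $c\ell^{1/N}$ from one of the two cubes, say $Q_{e(i)}$. On $\mathcal A_j$, at least $k$ covariates lie in $B_{j-1}$. Therefore (H5) gives

$$k\,\mathbb P(\mathcal A_j\cap\mathcal D_{j,1}\cap\mathcal D_{j,2})\le\sum_{i\in\mathcal I_{\mathbf n}}\mathbb P(X_i\in B_{j-1},\ \mathcal D_{j,e(i)})\le Cn\Big(\delta_jp\max_e\mathbb P(\mathcal D_{j,e})+\ell^{-a}\Big)\preceq n\ell^{-a}.$$

Note that $n\ell^{-a}/k\asymp n^{-\kappa_1}$ and $j_*=O(\log n)$. For $c_3$ small, the disjoint events $\mathcal G_j=\mathcal A_j\cap\{M\ge c_3\delta_jm\}$ thus satisfy

$$1-\sum_{j\le j_*}\mathbb P(\mathcal G_j)\preceq n^{-\kappa_1}+n^{-\kappa_2}.\tag{10}$$

**Step 3: reduction to Lemma 2.** Let $B^+$ be the ball with centre $x$ and radius $CH^+$. On each $\mathcal G_j$, the weights vanish outside $\mathcal S=\{i\in\mathcal V:X_i\in B^+\}$. Hence

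$$\Big|M^{-1}\sum w_ir(X_i)-r(x)\Big|\le\omega(Cp^{1/d}).$$

Take $\eta=g/(J+1)<\rho/2$, where $J$ is a large integer. By (H2), $\mathbb P(\max_{\mathcal I_{\mathbf n}}|\varepsilon_i-\bar\varepsilon_i|>1/n)=O(n^{-A})$ for every $A$. It remains to bound $\mathbb P(\mathcal G_j\cap\mathcal B)$, where

$$\mathcal B=\Big\{\Big|\sum w_i\bar\varepsilon_i\Big|>uM\Big\},\qquad u=\Lambda n^{-\rho}\sqrt{\log n}.$$

Condition on the covariate field. This fixes the weights and, by (H2), does not change the law of the noise. On $\mathcal G_j$ we split $\mathcal S$ into at most $J+1$ sets, and apply Lemma 2 to each with

$$T=T_j=\delta_jn^{v-2\eta}=(\delta_j/\delta_*)\,n^{\rho-2\eta},\qquad z=uM/(J+1).$$

We have $z^2/M\ge c\Lambda^2\log n$ and $z\ge cn^{2\eta}T_j$. So for $\Lambda$ large the exponential terms contribute at most $n^{-\tau}$ in total. We now bound the polynomial terms. The constants in $O(\eta)$ below depend only on $a$ and $b$.

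**Step 4: a reduced bandwidth ($j\ge1$).** Use the single set $\mathcal S$ and $t=\lfloor T_j^{1/N}\rfloor$. Since $b>1$, the polynomial term is at most

$$Cn^{\eta+\rho}\,T_j^{-b}\le Cn^{O(\eta)}(\delta_j/\delta_*)^{-b}.$$

Multiply this by $\mathbb P(\mathcal G_j)\le\mathbb P(H\le H_{j-1})$. By (9) and $b\ge2a/(a+1)$, the sum over $j\ge1$ is $\preceq n^{-\kappa_2+O(\eta)}$.

**Step 5: a typical bandwidth ($j=0$).** Now $T=n^{v-2\eta}$ and $z\ge cn^v$. Put $t_e=\lfloor(Tn^{e\eta})^{1/N}\rfloor$ for $0\le e\le J$. Call a tile *heavy* if it contains more than $T$ points of $\mathcal S$. No $t_0$-tile is heavy.

Put $i\in\mathcal S$ in $\mathcal S_e$ if $e$ is the largest index for which the $t_e$-tile of $i$ is not heavy. These sets partition $\mathcal S$, and $\mathcal S_e$ has at most $T$ points in each $t_e$-tile. After taking expectations, the polynomial terms contribute at most

$$Cn^{\eta-v}\sum_{e=0}^J(Tn^{e\eta})^{-b}\,\mathbb E|\mathcal S_e|.\tag{11}$$

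We have $\mathbb E|\mathcal S_J|\le Cm$ and $Tn^{J\eta}=n^{\tilde\gamma-\rho-3\eta}$. So the term $e=J$ is at most $Cn^{-\kappa_3+O(\eta)}$.

For $e<J$, every point of $\mathcal S_e$ lies in a heavy $t_{e+1}$-tile. Since $t_{e+1}^N|B^+|\le CTn^{-\eta}$, the first bound of Lemma 1(ii) applies, with threshold $T$, to the part of $\mathcal V$ in each $t_{e+1}$-tile. Alternatively, we can use (8) together with $\mathcal N\,\mathbb I_{\{\mathcal N>T\}}\le2\mathcal N(\mathcal N-1)/T$. The two estimates give

$$\mathbb E|\mathcal S_e|\preceq\ell\,\min\{T^{-a},\ p^2n^{(e+1)\eta}\}.\tag{12}$$

Because $b>1$, the factor $n^{-be\eta}$ in (11) absorbs $n^{e\eta}$. Each term with $e<J$ is therefore

$$\preceq n^{\tilde\gamma-(1+b)v-\max(av,2g)+O(\eta)}=n^{-\kappa_4+O(\eta)}.$$

Combine these bounds with (10) and take $J$ large. ∎

### Proof of Theorem 3(ii)

**Step 1: parameters.** We are in *case $e$* if $\kappa=\kappa_e$; if several cases apply, choose one. In case 2, $\kappa_2\le\kappa_1$ gives $\lambda\le\tilde\gamma<1$.

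Let $\zeta=(\tau-\kappa)/3$, let $\eta>0$ be small, and put $\nu_j=2^{j!}$ for $j\ge j_0$, with $j_0$ large. At *level $j$*, write $\nu=\nu_j$ and define the following quantities.

| Case | $\chi$ | $\pi$ | $q$ | $F$ | $\pi'$ |
|---|---|---|---|---|---|
| 1 | $\tilde\gamma+\eta$ | $\nu^{-\kappa_1-\zeta}$ | $\nu^{-g+2\eta}$ | $(1/2,1)$ | $0$ |
| 2 | $\lambda+2\eta$ | $\nu^{\lambda-1-\kappa_2-\zeta}$ | $\nu^{\gamma-\lambda-\eta}$ | $(0,\nu^{2\rho-\tilde\gamma-\eta})$ | $0$ |
| 3 | $\tilde\gamma-\rho$ | $0$ | $0$ | $(0,1)$ | $\nu^{-b(\tilde\gamma-\rho)-\zeta}$ |
| 4 | $v+3\eta$ | $\nu^{-\max(av,2g)-\zeta}$ | $\nu^{-\eta}$ | $(0,\nu^{-g-2\eta})$ | $\nu^{-bv-\zeta}$ |

Put $t=\lfloor c_4\nu^{\chi/N}\rfloor$ with $c_4$ small, and $W=t^N$. Substitution gives, for $\eta$ small,

$$\max\{\pi,\ \pi',\ \pi qW^a,\ \pi q^2/|F|^2,\ \pi'W^b\}\le\nu^{-\zeta/2}.\tag{13}$$

In case 2, for instance, $\pi q^2/|F|^2=\nu^{\gamma+2\tilde\gamma-4\rho-(a+1)\lambda-\zeta}\le\nu^{-\zeta}$. Since $q_j\le\nu_j^{-\eta}$, the intervals $E_j=(\nu_j^{-2},\nu_j^{-2}+q_j)$ are disjoint subsets of $(0,1/2)$.

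**Step 2: the field.** Write $Q(y,t)=\{i:\|i-y\|_\infty\le t\}$. All the random choices below are independent. At level $j$, each site $z$ is an *$X$-seed* with probability $\pi_j/W_j$, and then covers $Q(z,2t_j)$. It is a *noise seed* with probability $\pi'_j/W_j$, and then covers $Q(z,4t_j)$. Let $A_{j,i}$ be the indicator that an $X$-seed of level $j$ covers $i$. Thus $\mathbb EA_{j,i}\le5^N\pi_j$.

Let the $U_i^0$ be uniform on $(0,1)$. If $U_i^0\in E_j$ and $A_{j,i}=1$, let $U_i^1$ be the image of $U_i^0$ under the increasing affine bijection $E_j\to F_j$. Otherwise let $U_i^1=U_i^0$.

Given the seeds, the $U_i^1$ are independent, with densities at most $1+\sum_jA_{j,i}q_j/|F_j|$. By (13), this bound has $L^2$ norm at most 2. So the pair densities are at most 4, and the marginal density is at most 2. The marginal density is also at least $1-5^N\max_j\pi_j\ge1/2$.

Let $\Phi$ be the marginal distribution function, and put

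$$X_i=\Phi(U_i^1)^{1/d}\,\Theta_i,$$

with the $\Theta_i$ uniform on the sphere. Then $X_i$ is uniform on the unit ball, (H1) holds, and $U_i^1/2\le\|X_i\|^d\le2U_i^1$.

Give a fair random sign to every site and to every noise seed. Almost surely, each site is covered by finitely many noise seeds. If there is none, $\varepsilon_i$ is the sign of the site. Otherwise it is the sign of the covering noise seed of highest level, with ties broken lexicographically. The field is stationary and satisfies (H2).

To check mixing, let $\Delta=\operatorname{dist}(S,S')$ and $|S|\le|S'|$. Recompute the variables on $S$, keeping $\Phi$, after deleting the seeds of all levels with $8\sqrt N\,t_j\ge\Delta$. No remaining seed can reach both sets, so the new variables are independent of the original ones on $S'$.

The covariates on $S$ change with probability at most $C|S|\sum\pi_jq_j$, and the noise with probability at most $C|S|\sum\pi_j'$. Both sums run over the deleted levels. By (13), these probabilities are at most $C|S|\Delta^{-Na}$ and $C|S|\Delta^{-Nb}$. A mixing coefficient is at most twice the probability of a change. So we have built a reference model.

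**Step 3: reduction to an event on the weights.** Fix a large $j$ and $\nu=\nu_j\le n\le2\nu$. Given the seeds and the covariates, the sites fall into classes $\mathcal C$ that share a sign, and different classes have independent signs. For a small $c_5$, let

$$\mathcal E=\{M=0\}\cup\Big\{\sum_{\mathcal C}w(\mathcal C)^2\ge c_5n^{-2\rho}M^2\Big\}.$$

By the Paley–Zygmund inequality, a weighted sum of independent signs is at least half its standard deviation with probability at least $3/32$. Also $r(X_i)\ge0=r(x)$. So on $\mathcal E\cap\{M>0\}$, the error is at least $cn^{-\rho}$ with conditional probability at least $3/32$.

On $\{M=0\}$, the error $\overline Y$ is at least $n^{-1}\sum\|X_i\|$ with conditional probability at least $1/2$. Values $U_i^0>1/2$ are never moved, so this average is at least $1/12$ outside an event of probability $e^{-cn}$.

Taking $3\eta<\zeta$, it is therefore enough to prove

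$$\mathbb P(\mathcal E)\ge c\,\nu^{-\kappa-2\zeta-3\eta}.\tag{14}$$

**Step 4: one charged centre.** Consider two conditions on a site $y$:

- (X) $Q(y,t)$ contains an $X$-seed of level $j$;
- (N) $Q(y,7t)$ contains exactly one noise seed of level $j$, and that seed lies in $Q(y,t)$.

Their probabilities are of orders $\pi$ and $\pi'$. Call $y$ *charged* if (X) holds in cases 1 and 2, if (N) holds in case 3, and if both hold in case 4.

Choose centres $y$ with disjoint cubes $Q(y,7t)$ as follows:

- in case 1, the single centre $s$;
- in case 2, of order $\nu/W$ centres, with cubes inside $\mathcal I_{\mathbf n}\setminus(\mathcal V\cup\{s\})$;
- in cases 3 and 4, of order $\ell/W$ centres, with cubes inside $\mathcal V$.

The centres are charged independently. In the four cases, the expected number of charged centres has order

$$\nu^{-\kappa-\zeta},\qquad\nu^{-\kappa-\zeta-2\eta},\qquad\nu^{-\kappa-\zeta},\qquad\nu^{-\kappa-2\zeta-3\eta}.$$

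This tends to zero. So the disjoint events $\mathcal E_y=\{y\text{ is the only charged centre}\}$ have total probability of the same order. For (14), it suffices to show that $\mathbb P(\mathcal E\,|\,\mathcal E_y)\to1$ uniformly in $y$.

Put $Q^+=Q(y,3t)$. The covariates outside $Q^+$ do not depend on the seeds that decide whether $y$ is charged. Their law given $\mathcal E_y$ is thus their law given that no other centre is charged, an event whose probability tends to one. Hence any statement about them whose probability tends to one keeps this property given $\mathcal E_y$. The $U_i^0$, the $\Theta_i$ and the seeds of other levels are independent of $\mathcal E_y$.

All the following assertions hold with conditional probability tending to one. Lemma 1(i), applied to a cube of volume $\asymp n$ avoiding $Q^+\cup\{s\}$, gives

$$H^d\le\nu^{-g+\eta}.\tag{15}$$

No noise seed of level above $j$ covers a site of $\mathcal I_{\mathbf n}$, because $\nu\sum_{j'>j}\pi'_{j'}\to0$. So in cases 3 and 4, the cube $Q^+$ lies in a single class.

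*Case 1.* The window lies in $Q(s,t)$, so it is covered, and none of its sites has $U_i^0\le\nu^{-2}$. Hence $\|X_i\|^d\ge q/2$ on $\mathcal V$. By (15) and (H4), $M=0$.

*Case 2.* The number of sites of $Q(y,t)$ with $U_i^0\in E_j$ is binomial, with mean of order $\nu^{\gamma+\eta}$. It therefore exceeds $k$, and $H^d\le2|F|$. The unconditional expected number of sites of $\mathcal V$ with $\|X_i\|^d\le C|F|$ is $O(\nu^{2\rho-\eta})$. So at most $\nu^{2\rho}$ weights are nonzero. By Cauchy–Schwarz, $\sum w(\mathcal C)^2\ge\sum w_i^2\ge\nu^{-2\rho}M^2$.

*Case 3.* The covariates are i.i.d. Chebyshev's inequality for binomial counts gives $H^d\asymp p$, then $M\le Cm$ and $w(Q^+)\ge cpW$. Since $pW\asymp mn^{-\rho}$, we get $w(Q^+)\ge cn^{-\rho}M$.

*Case 4.* Since $v\le\mu<\gamma$, we have $|Q^+|=o(k)$. By Markov's inequality, fewer than $k/2$ sites outside $Q^+$ have $\|X_i\|^d\le\nu^{-g-\eta}$. Hence $H^d\ge\nu^{-g-\eta}=\nu^\eta|F|$.

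Every site of $Q(y,t)$ with $U_i^0\in E_j$ and $-\Theta_i\in\Omega$ then has weight at least $c$. This gives $w(Q^+)\ge c\nu^{v+2\eta}$. By (15) and Markov's inequality, the total weight outside $Q^+$ is at most $\nu^{\mu+2\eta}$. So again $w(Q^+)\ge cn^{-\rho}M$.

In each case $\mathcal E$ occurs, which proves (14). ∎

### Proof of Theorems 1 and 2

For $a=b$, direct calculation shows that $\kappa_e-1$ has the sign of $a-a_e$, where $a_e$ is the $e$-th entry of the maximum in (4). So $\kappa(\rho)-1$ has the sign of $\theta-\theta^*(\rho)$. The function $\kappa$ is continuous. The number of $\mathbf n$ with $\nu\le n\le2\nu$ is of order $\nu$, so $\sum_{\mathbf n}n^{-\tau}<\infty$ for $\tau>1$.

For the positive statements, apply Theorem 3(i) with some $\tau>1$. Use the accuracy exponent $\mu/2$ for (2) when $\rho_*=\mu/2$. In all other cases, use an exponent slightly larger than the target $0$, $\rho$ or $\rho_*$.

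For the negative statements, apply Theorem 3(ii) with $\tau=1$. Use the exponent $0$ for Theorem 1, and an exponent slightly smaller than the target for Theorem 2. Each range $\nu_j\le n\le2\nu_j$ with $j$ large then contributes at least a fixed constant to the series. ∎

### Proof of the remarks

*Remark 1.* With a deterministic bandwidth, choose $c_2$ and $C_2$ so that $\mathcal A_0$ always occurs. Then $\kappa_2$ does not enter the upper bound. Cases 1, 3 and 4 of the lower bound use only estimates on $H$ that this bandwidth satisfies.

*Remark 2.* Take $a=b=\theta/N$ and $\rho=\mu/2$, so that $j_*=0$. Each use of (5) now costs at most an extra factor $Cn^\beta$, while (6) and (8) are unaffected. Keep only the bound $k^{-a}/p$ in (9), and only the second bound in (12). Then no term uses (5) twice. The upper bound holds for

$$\tau<\min\{a\min(\gamma,\tilde\gamma)-g,\ (a-1)\mu/2+g\}-\beta,$$

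and the right side exceeds 1 under the stated condition.

*Remark 3.* In case 4 with $a=b$, take the noise seeds to be the $X$-seeds themselves. Each $\varepsilon_i$ is still a fair sign independent of the whole covariate field. The mixing bound still holds, since $\pi W^a\le\nu^{-\zeta/2}$.

Call $y$ charged when (N) holds. This implies (X) and has probability of order $\pi$. In Step 4, the covariates outside $Q^+$ are now also conditioned on the absence of level-$j$ seeds in $Q(y,7t)\setminus Q(y,t)$. That event has probability tending to one, so the argument is unchanged.

We obtain the lower bound with exponent $\kappa_4-bv$, provided it is positive. For $\gamma=1/2$, $\tilde\gamma=3/4$, $\rho=1/8$ and $10<a<13$, this exponent is $(a-5)/8\in(0,1)$. Taking $\rho$ slightly below $1/8$ shows that (2) fails. ∎

## Bibliographie

[1] Ahmed, M.S., Attouch, M.K., Dabo-Niang, S. and Diop, A. *Estimation nonparamétrique de la fonction de régression par la méthode des k-plus proches voisins pour données spatiales.*

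[2] Ahmed, M.S., N'diaye, M., Attouch, M.K. and Dabo-Niang, S. (2018). *k-nearest neighbors prediction and classification for spatial data.* arXiv:1806.00385.

[3] Bouka, S. (2026). *Spatial functional k-nearest-neighbour regression under polynomial dependence.* arXiv:2610.02921.

[4] Burba, F., Ferraty, F. and Vieu, P. (2009). *k-Nearest Neighbour method in functional nonparametric regression.* Journal of Nonparametric Statistics, **21**, 453–469.

[5] Collomb, G. (1980). *Estimation de la régression par la méthode des k points les plus proches avec noyau: quelques propriétés de convergence ponctuelle.* Lecture Notes in Mathematics, **821**, 159–175.

[6] Dabo-Niang, S., Ternynck, C. and Yao, A.-F. (2016). *Nonparametric prediction of spatial multivariate data.* Journal of Nonparametric Statistics, **28**, 428–458.

[7] Dedecker, J., Gouëzel, S. and Merlevède, F. (2018). *Large and moderate deviations for bounded functions of slowly mixing Markov chains.* Stochastics and Dynamics, **18**.

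[8] Doukhan, P. (1994). *Mixing: Properties and Examples.* Lecture Notes in Statistics, **85**, Springer.

[9] Freedman, D.A. (1975). *On tail probabilities for martingales.* Annals of Probability, **3**, 100–118.

[10] Gao, Y., Hou, Y. and Lin, Z. (2026). *Nearest-neighbor radii under dependent sampling.* arXiv:2605.14343.

[11] Li, J. and Tran, L.T. (2009). *Nonparametric estimation of conditional expectation.* Journal of Statistical Planning and Inference, **139**, 164–175.

[12] Rio, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants.* Mathématiques et Applications, **31**, Springer.
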